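# Forward Propagation through Polyregular Functions: A Decidable Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular constraint propagation (RCP) solves string constraints by computing images and pre-images of regular languages. Its completeness guarantee, due to Hague, Jeż, Lin, Markgraf and Rümmer, depends on which functions in a constraint are *forwardable*, that is, effectively map regular languages to regular languages. We determine these functions within the polyregular class, and within the larger class defined by MSO set interpretations. Such a function is forwardable if and only if it is a composition of rational functions and *map-reverse*, which reverses each block between separators. This property is decidable. It is PSPACE-complete for deterministic two-way transducers, although regularity of a single image is undecidable for them. For each fixed forwardable function in these classes, images are computable in polynomial time. Finally, every non-forwardable function computed by a deterministic two-way transducer occurs in an unsatisfiable two-equation constraint that RCP cannot refute, even with the Cut rule.

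## 1 Introduction

A string solver can use an equation $y=f(x)$ in two directions. It can pull a regular constraint on $y$ back to $x$, or push a regular constraint on $x$ forward to $y$. Hague, Jeż, Lin, Markgraf and Rümmer [20] showed that these steps refute every unsatisfiable constraint in a large fragment, which they call *orderable*. Their Marking Algorithm recognizes the fragment by asking of each function whether it is backwardable or forwardable.

The first question has a uniform answer for the usual transducer models. Two-way transducers are backwardable [11], as are all polyregular functions [5], including `replaceAll` with a constant pattern and a variable replacement. For the second question, [20] provides examples. Rational functions, reversal and concatenation of distinct variables are forwardable, while two-way transducers in general are not.

This leaves a natural question: *which of these functions are forwardable, and can the test in the Marking Algorithm be carried out?* There is reason for doubt, since it is undecidable whether the image of one given regular language under a two-way transducer is regular.

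**Contributions.** We answer the question for the functions defined by MSO set interpretations. These are called *expregular* [13] and include all polyregular functions.

Our **first contribution** is a characterization. An expregular function is forwardable exactly when it is a composition of rational functions and map-reverse (Theorem 4.1). Deterministic two-way transducers are known to compute the compositions of rational functions, map-reverse and map-duplicate [7, 9]. Thus duplication is the only obstacle to forward propagation for them, and every harmless use of it can be eliminated.

Our **second contribution** is an algorithm. Forwardability is decidable for expregular functions and PSPACE-complete for deterministic two-way transducers (Theorem 5.1). Consequently, orderability is decidable for constraints over arbitrary polyregular functions.

Our **third contribution** shows that the hypothesis in [20] is necessary for functions computed by deterministic two-way transducers. Allowing any non-forwardable one in the forward case of the Marking Algorithm destroys completeness, even with Cut and regular overapproximations (Theorem 6.1).

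**Organization.** Section 2 gives three examples, and Section 3 fixes the definitions. Sections 4, 5 and 6 contain the three contributions. Section 7 discusses earlier work, and Section 8 concludes. Two auxiliary proofs are in Appendix A.

## 2 Motivating Examples

### 2.1 Reversing Host Names

The function

```javascript
function revHost(x) { return x.split(".").reverse().join("."); }
```

maps `www.example.org` to `org.example.www`. It is not rational. Consider the equations $y=\mathrm{revHost}(x)\land y=zz$. The variable $y$ occurs twice and $z\mapsto zz$ is not forwardable, so these equations are orderable exactly when revHost is forwardable.

We can compute revHost by reversing the whole input and then reversing each block between dots. Both steps preserve regularity. Theorem 4.1 says that every forwardable polyregular function has an explanation of this kind.

### 2.2 Writing in Two Places

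On inputs $s\in\{a,b\}^*$, consider
$$f(s)=(01)^{|s|_a}\,(10)^{|s|_b},\qquad g(s)=(01)^{|s|_a}\,0\,(10)^{|s|_b}.$$
Both have an obvious two-pass implementation, in which repeating the input factor $ab$ makes the output grow in two places. The image of $(ab)^*$ under $f$ is not regular. In contrast, $g(s)=(01)^{|s|}0$, so $g$ is forwardable. A characterization must recognize when the two places belong to one periodic stretch of the output.

### 2.3 Replacing by a Variable

Let $h(a^n\#a^m)=a^{nm}$, with empty output on other inputs. This is `replaceAll(x,"a",y)` on unary arguments. The image of every language $uv^*w$ is regular. However, the image of $aa^+\#aa^+$ consists of the unary words of composite length. For functions of superlinear growth, test languages with one star are therefore insufficient. We show that two stars always suffice.

## 3 Forwardable Functions and Transducers

### 3.1 Constraints and Proof Rules

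We recall the setting of [20]. A *constraint* is a conjunction of regular constraints $x\in L$ and equations $y=f(x_1,\dots,x_k)$, where $f$ is total.

**Definition 3.1.** A function $f$ is *forwardable* if $f(L_1,\dots,L_k)$ is regular for all regular $L_1,\dots,L_k$, and can be computed from them. It is *backwardable* if the pre-image of every regular language is a computable finite union of products of regular languages.

We identify $f$ with the unary function $s_1\#\cdots\#s_k\mapsto f(s_1,\dots,s_k)$, with output $\varepsilon$ on ill-formed inputs. This preserves forwardability, since a regular set of well-formed inputs is effectively a finite union of sets $L_1\#\cdots\#L_k$ with regular $L_i$. From now on $f\colon\Sigma^*\to\Gamma^*$.

An *RCP refutation* is a finite tree built with the following rules, in which every branch ends in `Close`.

- `Close` ends a branch on which the regular constraints on some variable have empty intersection.
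- `Intersect` replaces constraints on a variable by their intersection.
- `Fwd-Prop` adds $y\in f(L)$, given $y=f(x)$ and $x\in L$, provided that $f(L)$ is regular.
- `Bwd-Prop` takes $y=f(x)$ and $y\in K$, writes $f^{-1}(K)$ as a finite union of regular languages $L_i$, and branches on $x\in L_i$.

The additional rule `Cut` branches on $x\in L$ and $x\notin L$ for any regular $L$.

A constraint is *orderable* if its equations can all be deleted, one at a time, by the following steps. An equation with a backwardable function can be deleted if its left-hand variable occurs only once in the remaining equations. An equation with a forwardable function can be deleted if each of its arguments occurs only once there. Every unsatisfiable orderable constraint has an RCP refutation [20, Section 4].

### 3.2 Classes of Functions

A *rational function* is a partial function computed by a nondeterministic one-way transducer. *Map-reverse*, with separator $\#$, is the function
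$$s_1\#s_2\#\cdots\#s_m\ \longmapsto\ s_1^R\#s_2^R\#\cdots\#s_m^R,$$
where the $s_i$ contain no $\#$ and $s^R$ is the reversal of $s$.

**Definition 3.2.** A function is *duplication-free* if it is a finite composition of rational functions and map-reverse functions, over arbitrary finite alphabets.

In an *MSO set interpretation*, the output positions are the tuples of sets of input positions that satisfy a formula of monadic second-order logic. Further formulas define their order and labels. Finitely many copies of each tuple are allowed. The functions so defined are *expregular* [13].

Using tuples of positions instead gives the *polyregular* functions [5, 8]. Using single positions gives *MSO transductions*, which define the *regular* functions. These are exactly the functions of deterministic two-way transducers [16].

**Fact 3.3** ([18, Theorem 1.5]; for polyregular functions, [6, Theorem 2.3]). *One can decide whether an expregular function has linear growth, meaning $|f(s)|=O(|s|)$. If it does, one can compute an equivalent MSO transduction.*

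We also use the theorem of Fine and Wilf: a word of length at least $t+t'$ with periods $t$ and $t'$ has period $\gcd(t,t')$. It has the following consequence.

> **(FW)** Let $p$ be a primitive word. If a factor of $p^\omega$ has period $t$ and length at least $|p|+t$, then $|p|$ divides $t$.

### 3.3 Streaming Transducers and Their Loops

Fix a finite set $\mathcal R$ of registers. A *substitution* is a map $\sigma\colon\mathcal R\to(\mathcal R\cup\Gamma)^*$, extended to a morphism that fixes $\Gamma$. All our substitutions are *copyless*: each register occurs at most once in all the words $\sigma(X)$ together. The product $\sigma\tau$ maps $X$ to $\sigma(\tau(X))$.

A *streaming string transducer* (SST) is a finite automaton whose transitions each read a letter and carry a substitution. It accepts precisely the words $s{\dashv}$ with $s\in\Sigma^*$, each by exactly one run. The substitution of a path is the product of the substitutions along it. If the run on $s{\dashv}$ has substitution $\sigma$, the output is $\sigma(X_{\rm out})$ with all registers erased, where $X_{\rm out}$ is a designated register.

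We require SSTs to be *lossless*: every letter written during an accepting run reaches the output. The usual SSTs [1] are deterministic and may discard register contents. To put one in our form, guess at each step which registers will reach the output, and reset the others to $\varepsilon$. There is exactly one correct sequence of guesses.

The *origin* of an output position is the input position at which its letter was written. In an MSO transduction, it is the input position of which it is a copy.

**Fact 3.4** ([1, 16]; with origins, [4, Section 1]). *SSTs and MSO transductions on inputs $s{\dashv}$ can be effectively translated into each other, preserving outputs and origins.*

The *shape* of $\sigma$ is obtained by replacing every maximal nonempty factor over $\Gamma$ in each $\sigma(X)$ by the symbol $\bullet$. The shape of a product depends only on the shapes of its factors, so shapes form a finite monoid.

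Let $\sigma$ have idempotent shape $e$. Call $X$ *stable* if it occurs in $\sigma(X)$, and *transient* otherwise. If a register $Y$ occurs in $\sigma(X)$, it also occurs in $\sigma(\sigma(X))$, and copylessness then forces $X$ to be stable. Hence the image of a transient register lies in $\Gamma^*$. The image of a stable register contains no other stable register, again by copylessness.

Let $\tau$ also have shape $e$. For stable $X$, write $\tau(X)=\lambda X\rho$ and put
$$\ell_X(\sigma,\tau)=\sigma(\lambda),\qquad r_X(\sigma,\tau)=\sigma(\rho).$$
These words lie in $\Gamma^*$. We call them the words of the left and right *side* of $X$. A side is *productive* if its word is nonempty, which depends only on $e$. For $\sigma_1,\dots,\sigma_m$ of shape $e$, stable $X$ and transient $Y$, induction on $m$ gives
$$
\begin{aligned}
\sigma_1\cdots\sigma_m(X)&=\ell_X(\sigma_{m-1},\sigma_m)\cdots\ell_X(\sigma_1,\sigma_2)\;\sigma_1(X)\;r_X(\sigma_1,\sigma_2)\cdots r_X(\sigma_{m-1},\sigma_m),\\
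\sigma_1\cdots\sigma_m(Y)&=\sigma_m(Y).
\end{aligned}\tag{1}
$$

**Definition 3.5.** A *loop* is a triple of paths $(u,v,w)$ such that $uvw$ is an accepting run and $v$ is a nonempty cycle with idempotent shape. Its *width* is the number of productive sides of that shape.

By (1) and losslessness, for a loop of width $k$ the run $uv^{n+1}w$ outputs
$$z_n=\alpha_0\,\beta_1^n\,\alpha_1\cdots\beta_k^n\,\alpha_k\qquad(n\ge0),\tag{2}$$
where the $\beta_i$ are the words of the productive sides. Formula (1) also gives the origins.

> **(O)** The letters of the $\alpha_i$ originate in $u$, in $w$, or in the first or last copy of $v$. Number the copies of $\beta_i$ from the left for a right side, and from the right for a left side. Then the $j$-th copy originates in copies $j$ and $j+1$ of $v$.

**Definition 3.6.** Let $p_i$ be the primitive root of $\beta_i$. The loop is *coherent* if $p_i\alpha_i=\alpha_ip_{i+1}$ for all $1\le i<k$. If it is coherent and $k\ge1$, its *period* is the common length of the $p_i$.

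## 4 Characterization

The main result is the following.

**Theorem 4.1.** *For an expregular function $f$, and in particular for a polyregular one, the following are equivalent.*

1. *$f$ is forwardable.*
2. *$f(u_0v_1^*u_1v_2^*u_2)$ is regular for all words $u_0,u_1,u_2,v_1,v_2$.*
3. *$f$ is duplication-free.*

*If $f$ is computed by an SST $T$, they are also equivalent to each of the following.*

4. *$f(uv^*w)$ is regular for all words $u,v,w$.*
5. *Every loop of $T$ is coherent.*

**Corollary 4.2.** *Fix an expregular function $f$. Either some regular language has a non-regular image under $f$, or an NFA for $f(L)$ can be computed in polynomial time from an NFA for $L$.*

The proof uses five lemmas. Lemmas 4.3 and 4.5 are proved in Appendix A, and the others in the subsections below.

**Lemma 4.3.** *Fix a composition $f$ of rational functions and $d$ map-reverse functions. From an $n$-state NFA for $L$ one can compute, in polynomial time, an NFA for $f(L)$ with $O(n^{3^d})$ states.*

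**Lemma 4.4.** *An expregular function satisfying condition 2 has linear growth.*

**Lemma 4.5.** *For a loop with outputs (2), the following are equivalent.*

- *(a) The language $\{z_n:n\ge0\}$ is regular.*
- *(b) The loop is coherent.*
- *(c) For all $i<j$, the factor $\beta_i\alpha_i\cdots\beta_j$ of $z_1$ has periods $|\beta_i|$ and $|\beta_j|$.*

*If they fail, there are words $\alpha,\beta$, an index $i<k$ and a number $n_0\ge1$ such that the words*
$$z_{m,n}=\alpha\,\beta^m\,\alpha_i\,\beta_{i+1}^n\,\alpha_{i+1}\cdots\beta_k^n\,\alpha_k$$
*satisfy $z_{n,n}=z_n$ and are pairwise distinct for $m\ge0$ and $n\ge n_0$.*

Call an SST *narrow* if all its loops have width at most one.

**Lemma 4.6.** *An SST whose loops are all coherent is equivalent to a narrow SST.*

**Lemma 4.7.** *A narrow SST computes a duplication-free function.*

*Proof of Theorem 4.1 and Corollary 4.2.* Lemma 4.3 gives 3 ⇒ 1, and 1 ⇒ 2 ⇒ 4 is immediate.

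Suppose that $T$ computes $f$. The outputs (2) of any loop form the image of a language with one star, so Lemma 4.5 gives 4 ⇒ 5. Lemmas 4.6 and 4.7 give 5 ⇒ 3.

If an expregular $f$ satisfies condition 2, then it is computed by an SST, by Lemma 4.4 and Facts 3.3 and 3.4. The implications above now give 2 ⇒ 3. The corollary follows from 2 ⇒ 3 and Lemma 4.3. ∎

### 4.1 Forwardable Functions Have Linear Growth

We use the following result of Weber and Seidl [23]. Consider two patterns in a trim NFA.

- **(E)** Some state has two different cycles with the same label.
- **(Q)** There are states $q_1\ne q_1'$ and $q_2\ne q_2'$, with $q_2$ reachable from $q_1'$, and words $v_1,v_2$ such that $v_i$ labels paths $q_i\to q_i$, $q_i\to q_i'$ and $q_i'\to q_i'$.

Without (E), the number of accepting runs is polynomially bounded in the input length. Without both patterns, it is linearly bounded.

*Proof of Lemma 4.4.* The output positions are the annotations of the input accepted by some deterministic automaton. Guessing the annotation, and recording its latest symbol in the state, gives a trim NFA with exactly $|f(s)|$ accepting runs on each nonempty $s$.

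Suppose that the growth is not linear. We find a language as in condition 2 whose image has a set of lengths that is not ultimately periodic. One observation is used twice. If $P(n)/n\to\infty$, then $\{P(n):n\ge1\}$ is infinite and has density zero, so it is not ultimately periodic.

If (E) occurs, there are words with $|f(uv^nw)|\ge2^n$, and the observation applies. Otherwise (Q) occurs, and for suitable $u_0,u_1,u_2$ we have
$$P(n,m):=|f(u_0v_1^nu_1v_2^mu_2)|\ \ge\ nm.$$
Let $M_i$ be the integer matrix counting paths labelled $v_i$. Its powers grow polynomially, so all its eigenvalues have modulus at most one. By Kronecker's theorem they are zero or roots of unity. After replacing $v_i$ by a suitable power, the entries of $M_i^n$ are polynomials in $n$ for $n\ge1$. So we may assume that $P$ is a polynomial for $n,m\ge1$.

If $P$ has degree at least two in one variable, fix the other at a value where the leading coefficient is nonzero. The observation applies again.

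In the remaining case, $P=anm+bn+cm+d$. The coefficients are integers, as one sees by taking finite differences, and $a\ge1$. We have
$$aP(n,m)+bc-ad=(an+c)(am+b).$$
Choose $N\ge1$ so that all elements of
$$U=\Big\{\frac{an+c}{\gcd(a,c)}:n\ge N\Big\},\qquad V=\Big\{\frac{am+b}{\gcd(a,b)}:m\ge N\Big\}$$
are at least $2$. Each set is an arithmetic progression whose first term and difference are coprime. By Dirichlet's theorem, each contains infinitely many primes.

Suppose that $\{P(n,m):n,m\ge N\}$ is ultimately periodic. Then so is the set of products $UV$, which is an affine image of it. Let $t$ be a period of $UV$. Choose primes $r\in U$ and $r'\in V$ larger than both $t$ and the threshold for periodicity. Then $rr'+t\mathbb N\subseteq UV$, and this progression contains a prime by Dirichlet's theorem. But all elements of $UV$ are composite, a contradiction. ∎

### 4.2 Coherent Loops Can Be Made Narrow

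A coherent loop may write in several places, but those places lie in one periodic stretch. Permuting the copies of the repeated word does not change the output. We will sort these copies by origin. To do so in MSO, we first need a uniform bound on the periods.

**Lemma 4.8.** *If all loops of $T$ are coherent, there is $B\ge1$ such that every loop of width at least two has period at most $B$.*

*Proof.* For each state $q$ and idempotent shape $e$ arising from a loop, fix one cycle at $q$ with shape $e$. Let $B\geq 1$ bound the lengths of $\ell_X(\tau,\tau)$ and $r_X(\tau,\tau)$ for the substitutions $\tau$ of these finitely many cycles.

Let $(u,v,w)$ have width at least two. Let $v_0$ be the fixed cycle with the same state and shape as $v$. For $N\ge1$, the triple $(uv_0^N,v,v_0^Nw)$ is again a loop. Its productive sides have the same words as before, so it has the same period.

Apply (1) to $v_0^Nv^{n+1}v_0^N$. The productive side that comes first in the output contributes a factor
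$$\gamma^{N-1}\,\delta\,\beta_1^n\,\delta'\,\gamma^{N-1}.$$
Here $\gamma$ is the word of that side for $v_0$, so $1\le|\gamma|\le B$. The words $\delta,\delta'$ come from the two boundaries between $v$ and $v_0$.

In the expression (2) for the new loop, $\alpha_1$ therefore contains $\gamma^{N-1}$. By coherence, $\alpha_1$ is a prefix of $p_1^\omega$. For large $N$, (FW) shows that $|p_1|$ divides $|\gamma|$. ∎

*Proof of Lemma 4.6.* Let $T$ be the given SST, and take $B$ from Lemma 4.8.

**Bricks and walls.** Choose one representative of each conjugacy class of primitive words of length at most $B$. An occurrence of a representative $p$ in an output word is a *brick* if it is immediately preceded and followed by $p^B$.

Suppose that bricks $p$ and $p'$ overlap or touch. Take a boundary between letters that lies within or at an end of both. The $2B$ letters around it form a factor of both $p^\omega$ and $(p')^\omega$. By (FW), $|p|=|p'|$. The two words are then conjugate, so $p=p'$. Since $p$ is primitive, the two occurrences coincide or are adjacent.

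Thus distinct bricks are disjoint, and adjacent bricks spell the same word. A *wall* is a maximal sequence of adjacent bricks.

**Sorting.** By Fact 3.4, regard $T$ as an MSO transduction. Its output positions are pairs $(t,c)$, where $t$ is the origin and $c$ ranges over a finite ordered set. Bricks and walls are MSO-definable in the output, and hence in the input.

Define a new MSO transduction as follows.

- An old position $(t,c)$ outside all bricks gives a new position $(t,c,0)$ with the same letter.
- An old position $(t,c)$ that begins a brick $p$ gives new positions $(t,c,1),\dots,(t,c,|p|)$, labelled by the letters of $p$.
- Two new positions are ordered lexicographically if their underlying old positions lie in the same wall. Otherwise they inherit the old order.

This only permutes equal bricks within walls, so the output word is unchanged. By Fact 3.4, some SST $T'$ computes it with the new origins. Viewed as two origin maps on the same word, the old and new origins satisfy the following.

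> **(S1)** A position outside all walls keeps its origin. A position in a wall receives the old origin of some position in that wall.
>
> **(S2)** The new origins are nondecreasing along each wall.

**The sorted transducer is narrow.** Take a loop of $T'$ whose paths read the words $\bar u,\bar v,\bar w$. Put $s_n=\bar u\bar v^{n+1}\bar w$. Let $K_n$ be the interval of input positions formed by copies $\lceil n/2\rceil$ and $\lceil n/2\rceil+1$ of $\bar v$. Let $D_n$ be the set of output positions whose new origin lies in $K_n$.

If the loop has width at least two, then by (O), $D_n$ contains a middle copy of each of two different pumped words. Its diameter then tends to infinity. We show instead that the diameter is bounded along an infinite set of values of $n$.

For large $n$, the run of $T$ on $s_n$ repeats a state at two boundaries between copies of $\bar v$. A power of the resulting cycle has idempotent shape. This gives a loop of $T$ whose pumped runs read $s_n$ for all $n$ in an infinite arithmetic progression. We restrict $n$ to this progression and use (2) and (O) for this loop of $T$. All $O(1)$ bounds below are independent of $n$.

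*Case 1: the width is zero.* The output has bounded length, so $D_n$ has bounded diameter.

*Case 2: the width is positive and the period is at most $B$.* By coherence, the part of the output between $\alpha_0$ and $\alpha_k$ is a prefix of $p_1^\omega$. Hence, for large $n$, one wall $W$ covers all but the first and last $O(1)$ output positions.

By (O), the old origins of positions outside $W$ are within $O(1)$ of an end of the input. By (S1), so are their new origins. Thus $D_n\subseteq W$ for large $n$, and by (S2) it is an interval. It has $O(1)$ elements, because $K_n$ has bounded size and $T'$ writes boundedly many letters per step.

*Case 3: the period exceeds $B$.* By Lemma 4.8, the width is one, so the output is $\alpha_0\beta_1^m\alpha_1$ for some $m$. By (FW), a wall overlaps $\beta_1^m$ in fewer than $|p_1|+B$ letters. All walls therefore have length $O(1)$.

By (S1), each position in $D_n$ is within $O(1)$ of a position whose old origin lies in $K_n$. By (O), for large $n$ the latter positions lie in $O(1)$ consecutive copies of $\beta_1$.

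In each case the diameter is bounded. Hence the chosen loop of $T'$ has width at most one. ∎

### 4.3 Narrow Transducers Are Duplication-Free

We will evaluate a run by multiplying its substitutions along a tree of bounded height. The following operations are available.

**Lemma 4.9.** *The following functions are duplication-free.*

- *(a) Local application of a duplication-free function $g$: in a word with disjoint bracketed factors, replace each such factor $s$ by $g(s)$.*
- *(b) List reversal: $s_1|\cdots|s_m\mapsto s_m|\cdots|s_1$, with $m$ unbounded.*
- *(c) Any rearrangement $s_1|\cdots|s_m\mapsto c_0s_{i_1}c_1\cdots s_{i_r}c_r$, where $m$, the words $c_j$ and the pairwise distinct indices $i_j$ are fixed.*

*Proof.* For (a), it suffices to treat the generators, and the rational case is immediate. For map-reverse, take a fresh separator $\#'$. Surround each bracket, each $\#$, and each letter outside the brackets by two copies of $\#'$. Apply map-reverse with separator $\#'$, and erase $\#'$.

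For (b), reverse the whole word, which is map-reverse with an unused separator. Then apply map-reverse with separator $|$.

For (c), parts (a) and (b) allow us to exchange two adjacent entries, and hence to perform any fixed permutation. Deleting entries and inserting constants is rational. ∎

*Proof of Lemma 4.7.* Encode a substitution $\sigma$ by the word $[\sigma]$ that lists the images $\sigma(X)$ in a fixed order, with separators. This word consists of boundedly many *fields* in $\Gamma^*$, delimited by registers and separators. The sequence of delimiters is determined by the shape.

**Binary products.** For fixed shapes, the map $[\sigma]\,|\,[\tau]\mapsto[\sigma\tau]$ is a rearrangement of fields. No field is used twice, because $\tau$ is copyless.

**Idempotent products.** Let $e$ be an idempotent shape with at most one productive side. We claim that
$$[\sigma_1]\,|\cdots|\,[\sigma_m]\ \longmapsto\ [\sigma_1\cdots\sigma_m]$$
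is duplication-free on lists of substitutions of shape $e$, for unbounded $m\ge2$.

First rewrite each $[\sigma_i]$ locally as $S_iR_i$, keeping delimiters. Here $S_i$ lists the images of the stable registers, and $R_i$ those of the transient ones. Bracket the result as
$$S_1\ (R_1S_2)\ (R_2S_3)\cdots(R_{m-1}S_m)\ R_m.$$
Let $c_i$ be the word of the productive side for the pair $(\sigma_i,\sigma_{i+1})$, or $\varepsilon$ if no side is productive. It is obtained from the fields of $R_iS_{i+1}$ by a rearrangement that depends only on $e$. Apply this rearrangement in every bracket.

If the productive side is a left side, reverse the list $c_1,\dots,c_{m-1}$. Then erase the separators within this list. We are left with $S_1$, one field containing all the $c_i$, and $R_m$. By (1), a final rearrangement gives $[\sigma_1\cdots\sigma_m]$. This proves the claim.

**Evaluating a run.** Map a nonempty sequence of transitions to $(q,e,q')$ if it is a path from $q$ to $q'$ with shape $e$, and to $0$ otherwise. This is a morphism into a finite semigroup. We call the image of a sequence its *type*.

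Simon's factorization forest theorem [22] gives a constant $H$ such that every sequence has a factorization tree of height at most $H$. The leaves are single transitions. Each inner node either has two children, or has children that all have the same idempotent type.

Encode these trees by bracketed words, recording depths and types in the brackets. Since the height is bounded, the encodings of trees over accepting runs form a regular language. The relation between an input and the trees over its run is therefore rational. Every rational relation contains a rational function with the same domain [15], so a rational function selects such a tree for each input.

Replace each leaf by the code of its substitution. Then evaluate the inner nodes, from the greatest depth to the root. At each depth there are finitely many cases, according to the types of the children. For each case, a rational function marks the relevant nodes, and Lemma 4.9(a) applies one of the two products above.

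The idempotent product is applicable whenever it is needed. Indeed, a child of idempotent type is a cycle with idempotent shape inside an accepting run. It defines a loop, so its shape has at most one productive side.

This takes a bounded number of steps. A last rational function extracts the output from the code at the root. ∎

## 5 Decidability and Complexity

**Theorem 5.1.** *Forwardability is decidable for expregular functions given by MSO set interpretations. It is in PSPACE for deterministic copyless SSTs, and PSPACE-complete for deterministic two-way transducers.*

**Corollary 5.2.** *Orderability is decidable for constraints over polyregular functions. It is PSPACE-complete when the functions are given by deterministic two-way transducers.*

The upper bound searches for two mismatching output positions with one counter, following Gurari's method for transducer equivalence [19].

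*Proof of Theorem 5.1.* For an expregular function, first test for linear growth by Fact 3.3. If the test fails, the function is not forwardable by Lemma 4.4. Otherwise, compute an equivalent deterministic two-way transducer. It remains to prove the complexity bounds.

**The underlying SST.** A deterministic SST is made lossless by adding a set of registers to its state, as in Section 3.3. For a two-way transducer, use the crossing-sequence construction. A state records the sequence of states in which the head crosses the current boundary. There is one register for each maximal piece of the run to the left of that boundary, holding the output of that piece. A halting deterministic run never crosses a boundary twice in the same state and direction, so these sequences have linear length.

In both cases we obtain an SST $T$ with polynomially many registers. Its states and transitions have descriptions of polynomial size that can be checked in polynomial time. We explore $T$ without constructing it.

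**A witness.** By Theorem 4.1 and Lemma 4.5(c), the function is not forwardable exactly when some loop $(u,v,w)$ has two productive sides with the following property. Let $\beta,\gamma$ be their words, and let $\beta\alpha\gamma$ be the factor that they span in the output of $uvvw$. Then this factor contains two different letters at distance $|\beta|$ or $|\gamma|$.

Let $\theta$ be the substitution that adds a marker $\ddagger$ at each of the two chosen register ends and changes nothing else. Inserting it after each copy of $v$ gives $u\,v\,\theta\,v\,\theta\,w$, whose output has the form
$$z\ \ddagger\beta\ddagger\ \alpha\ \ddagger\gamma\ddagger\ z'.$$
There is an NFA $A$ with $O(|\Gamma|)$ states and weights in $\{-1,0,1\}$ that accepts this word with total weight zero exactly when the mismatch exists. It guesses two positions of $\beta\alpha\gamma$ with different letters, adds their distance, and subtracts either $|\beta|$ or $|\gamma|$.

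**Finding a witness.** Extend the states of $T$ by a pair of $A$-states for each register. The pair gives the endpoints of a path of $A$ over the register's content. Initially the two states in each pair are equal. A substitution is executed by guessing paths of $A$ over the newly written words, connecting the pairs in the prescribed order. The step receives the total weight of these paths. At the end, the pair for $X_{\rm out}$ must consist of an initial and a final state. By losslessness, the accumulated weight is the weight of the assembled run of $A$.

Now guess the two sides, then $u$, then both copies of $v$ simultaneously, and then $w$. The extended state at the start of the second copy is guessed in advance. It is checked against the end of the first copy and $\theta$. While guessing $v$, compute its shape. Check that $v$ is a nonempty cycle, that its shape is idempotent, and that both chosen sides are productive.

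This is a search for a path of weight zero in a graph with exponentially many vertices and polynomially bounded weights. If such a path exists, there is one whose length is polynomial in the number of vertices and the largest absolute weight. This follows from the shortest-path bound for one-counter systems [12], by keeping the sign of the counter in the state. The path can therefore be guessed in polynomial space, and Savitch's theorem gives the upper bound.

**Hardness.** Emptiness of the intersection of given DFAs is PSPACE-complete [21]. On input $s\#t$, a two-way transducer of polynomial size runs each DFA on $s$. It outputs $t\#t$ if all accept, and $\varepsilon$ in every other case. If the intersection is empty, the function is constant. If it contains $s$, the image of $s\#a^*$ is the non-regular language $\{a^n\#a^n:n\ge0\}$. ∎

*Proof of Corollary 5.2.* All polyregular functions are backwardable [5], so Theorem 5.1 supplies the only test that the Marking Algorithm needs. For hardness, let $g(s)=ss$ over an alphabet with at least two letters. The equations $y=f(x)\land y=g(x')$ are orderable exactly when $f$ is forwardable. ∎

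## 6 Lower Bounds

A solver need not compute an exact image to find a contradiction. One might therefore hope to keep completeness for some non-forwardable functions, by case splitting or overapproximation. For regular functions this never works.

**Theorem 6.1.** *A regular function $f$ is forwardable if and only if RCP refutes every unsatisfiable constraint*
$$x\in L\ \land\ x'\in L'\ \land\ y=f(x)\ \land\ y=g(x')\tag{3}$$
*with $L,L'$ regular languages and $g$ a regular function. This remains true if `Cut` is added and `Fwd-Prop` may use any regular superset of the image.*

*Proof.* If $f$ is forwardable, then (3) is orderable: delete the first equation forwards and the second backwards. Completeness follows from [20].

Otherwise, by Theorem 4.1, an SST for $f$ has a loop that is not coherent. Let its paths read $\bar u$, $\bar v$ and $\bar w{\dashv}$. Take $z_{m,n}$ and $n_0$ from Lemma 4.5, and put
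$$L=\{\bar u\bar v^{n+1}\bar w:n\ge n_0\},\qquad L'=\{a^n:n\ge n_0\},\qquad g(s)=z_{2|s|,|s|}.$$
The function $g$ is regular, since it can be computed in a fixed number of passes. The constraint is unsatisfiable, because $z_{n,n}\ne z_{2m,m}$ for all $n,m\ge n_0$.

Consider the sequence of assignments
$$x_N=\bar u\bar v^{N!+1}\bar w,\qquad x'_N=a^{N!},\qquad y_N=z_{N!,N!}.$$
In a finite monoid, the $N!$-th power of an element is its unique idempotent power for all large $N$. Hence membership of each of these three sequences in a fixed regular language is eventually constant. For the same reason, $f(x_N)=y_N$ and $g(x'_N)=z_{2N!,N!}$ eventually agree on membership in each regular language.

Call a node of a proof *good* if these assignments satisfy all its regular constraints for all large $N$. The root is good, and `Close` cannot apply at a good node. By the preceding paragraph, `Intersect` and `Fwd-Prop` preserve goodness, the latter through either equation and with any regular superset. Likewise, `Bwd-Prop` and `Cut` each leave at least one good child. Every finite proof tree therefore has an open branch. ∎

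The decomposition in Theorem 4.1 cannot be limited to a fixed number of reversals. Nor can the exponent in Corollary 4.2 be made independent of $f$.

**Proposition 6.2.** *For every $k\ge1$ there is a forwardable regular function that maps some languages with $O(n)$-state NFAs to languages requiring $n^k$ NFA states. Any decomposition of it uses at least $\log_3k$ map-reverse functions.*

*Proof.* Take the rearrangement
$$s_1\#t_1\#\cdots\#s_k\#t_k\ \longmapsto\ s_1\#\cdots\#s_k\#t_1\#\cdots\#t_k,$$
with empty output on ill-formed inputs. It is forwardable by Lemmas 4.9 and 4.3. The inputs with $s_j=t_j\in\{\varepsilon,a,\dots,a^{n-1}\}$ for all $j$ are recognized with $O(kn)$ states. Their image is $\{s\#s:s\in F\}$ for a set $F$ of $n^k$ words, each containing $k-1$ separators. Accepting runs on different words of this image must be in different states after the middle separator. Lemma 4.3 now gives $3^d\ge k$. ∎

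Finally, two neighbouring problems are undecidable, by standard reductions from the regularity problem for linear grammars. Let $G$ have rules of the forms $A\to aB$, $A\to Ba$ and $A\to\varepsilon$.

- A deterministic two-way transducer maps the regular language of derivations of $G$ onto $L(G)$. So regularity of one given image is undecidable.
- A nondeterministic SST with one register computes the relation $\{(a^{|z|},z):z\in L(G)\}$, by building $z$ from the inside out. This relation preserves regular languages exactly when $L(G)$ is regular. So Theorem 5.1 does not extend to relations.

## 7 Related Work

**Constraint propagation.** Chen, Hague, Lin, Rümmer and Wu [11] based a decision procedure for straight-line constraints on effective pre-images. The definitions of forwardability and orderability used here, and the completeness theorem, are from [20]. Our proof of Theorem 6.1 follows the plan of their lower bound, which maintains an invariant along one branch. Their result concerns a particular word equation and also allows Nielsen's rule. Ours concerns every non-forwardable regular function.

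**Definability of transducers.** The closest earlier results decide whether a functional two-way transducer is equivalent to a one-way transducer. Filiot, Gauwin, Reynier and Servais [17] proved decidability, and Baschenis, Gauwin, Muscholl and Puppis [3] gave a 2EXPSPACE procedure. One-way definability is strictly stronger than forwardability, as reversal shows.

Pumping idempotent loops, and using Fine and Wilf's theorem to bound output periods, are ideas from that line of work. Formula (2) and Lemmas 4.5 and 4.8 adapt them to our condition. Origin semantics is due to Bojańczyk [4]. Changing origins to obtain a one-way transducer is studied in [10]. To our knowledge, the sorting construction of Lemma 4.6 and Theorems 4.1 and 5.1 are new.

**Decompositions and growth.** Regular functions have been described by combinators [2, 14], by list functions [7], and by compositions of basic functions including map-reverse and map-duplicate [9]. Evaluating register updates along a factorization forest is the method of [7]. Lemma 4.7 follows that method and shows that narrowness removes the need for duplication. The collapse to regular functions under linear growth is due to [6, 18]. Lemma 4.4 adds that forwardability forces linear growth.

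## 8 Conclusion and Future Work

Among polyregular and expregular functions, exact forward propagation of all regular languages is possible precisely for the compositions of rational functions and map-reverse. A solver that supports rational transducers therefore needs one further automaton construction to cover all of them. Whether a given function is covered is decidable.

We have not implemented the test or optimized the decomposition, which passes through MSO and may be large. It would be useful to find the least number of reversals needed for a given function, and the least exponent in Corollary 4.2. We also leave open the exact complexity of forwardability for deterministic copyless SSTs.

## A Proofs for Section 4

*Proof of Lemma 4.3.* For a fixed rational function, take the product of its transducer with the NFA, project to the output, and remove empty transitions. This gives $O(n)$ states.

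For map-reverse, use states $(p,r,q)$. Here $p$ and $q$ are the endpoints of the original run on the current block, and $r$ follows that run backwards.

- The initial states are $(p,q,q)$ with $p$ initial.
- On a letter $a\ne\#$, move from $(p,r,q)$ to $(p,r',q)$ if $r'\xrightarrow{a}r$.
- On $\#$, move from $(p,p,q)$ to any $(p',q',q')$ with $q\xrightarrow{\#}p'$.
- The final states are $(p,p,q)$ with $q$ final.

This automaton recognizes the image and has $n^3$ states. Composing the constructions proves the lemma. ∎

*Proof of Lemma 4.5.* For primitive words $p,q$ and any word $\alpha$, we have
$$p\alpha=\alpha q\quad\Longleftrightarrow\quad p^\omega=\alpha q^\omega.\tag{4}$$
The forward direction follows by iteration. Conversely, if $p^\omega=\alpha q^\omega$, then $p\alpha=\alpha p'$ for a conjugate $p'$ of $p$. Thus $(p')^\omega=q^\omega$, and primitivity gives $p'=q$.

*(b) implies (a) and (c).* Use coherence to move all powers to the left. For $i\le j$ this gives
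$$\beta_i^n\alpha_i\cdots\beta_j^n=p_i^{cn}\,\alpha_i\cdots\alpha_{j-1},\qquad\text{where } c\,|p_i|=|\beta_i|+\dots+|\beta_j|.$$
By (4), this word is a prefix of $p_i^\omega$. Since $|p_i|$ divides both $|\beta_i|$ and $|\beta_j|$, we obtain (c). Taking $i=1$ and $j=k$ gives (a). For $k=0$, both statements are trivial.

*(c) implies (b).* By Fine and Wilf's theorem, $\beta_i\alpha_i\beta_{i+1}$ has a period that divides both $|\beta_i|$ and $|\beta_{i+1}|$. Its infinite extension with this period equals both $\beta_i^\omega$ and $\alpha_i\beta_{i+1}^\omega$. Now apply (4).

*If (b) fails, the last assertion holds and (a) fails.* Let $i$ be the least index with $p_i\alpha_i\ne\alpha_ip_{i+1}$. Moving the first $i$ powers to the right gives
$$\alpha_0\beta_1^n\alpha_1\cdots\beta_i^n=\alpha\beta^n,$$
where $\alpha=\alpha_0\cdots\alpha_{i-1}$ and $\beta$ is a nonempty power of $p_i$. With this choice, $z_{n,n}=z_n$.

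By (4), the infinite words $p_i^\omega$ and $\alpha_i\beta_{i+1}^\omega$ differ. Let $t$ be the length of their longest common prefix, and choose $n_0\ge1$ with $|\alpha_i\beta_{i+1}^{n_0}|>t$. For $n\ge n_0$, the longest common prefix of $z_{m,n}$ and $\alpha p_i^\omega$ has length $|\alpha|+m|\beta|+t$. So $z_{m,n}$ determines $m$, and its length then determines $n$.

If (a) held, the language $\{z_n:n\ge n_0\}$ would be regular. For large $N$, it contains $z_{N!,N!}$ and excludes $z_{2N!,N!}$. These two words have the same image in its syntactic monoid once $N$ is large enough, a contradiction. ∎
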